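\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{Optimal Semi-Definite relaxations for clustering and embedding in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chr\'etien, Dombry and Faivre embed a Gaussian sample through the eigenvectors of a semi-definite estimate of its cluster matrix. This paper determines what can be gained by tightening the relaxation, when the dimension is proportional to the sample size $n$ and the clusters overlap. For two equal spherical clusters and a large enough bandwidth, nothing can be gained. All semi-definite relaxations of size at most $\exp(n^{1/16})$ that refine the basic one have asymptotically the same value and the same solution. We compute their common embedding and its misclassification rate. For any number of clusters, a fixed level of the Lasserre hierarchy comes arbitrarily close to the best value attainable at that size.
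\end{abstract}

\section{Introduction}

\subsection{Motivations}
The method of Chr\'etien, Dombry and Faivre \cite{CDF}, adapted from Gu\'edon and Vershynin \cite{GV}, has three stages. One forms an affinity matrix from the pairwise distances, maximizes its scalar product over a convex set containing the cluster matrices, and embeds the data by the leading eigenvectors of the maximizer. The method is meant for high dimensional data. Its analysis in \cite{CDF} gives an $\ell^1$ error bound, and leaves open the behavior of the eigenvectors and the quality of the resulting clustering.

The convex set is a matter of choice. One can add triangle inequalities, climb the Lasserre hierarchy, or design another extended formulation. This raises two questions. Which relaxation is best, and what embedding does it compute? They matter most when the clusters overlap, so that the true cluster matrix cannot be recovered.

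\subsection{Recent advances in semi-definite clustering}
Much is now known about basic relaxations at large separation. Error bounds were proved in \cite{YS,MVW,FC,GiV}, the cutoff for exact recovery in \cite{CY}, and the sharp exponent of partial recovery in \cite{Sharp}. In proportional dimension, Vankadara and Ghoshdastidar \cite{VG} showed that a kernel relaxation succeeds within a constant factor of the spectral threshold. For the related spiked Wigner model, Montanari and Sen \cite{MS} located the threshold of the basic relaxation. Javanmard, Montanari and Ricci-Tersenghi \cite{JMR} predicted its error by the cavity method, and our system \eqref{eq:system} is the Wishart counterpart of their equations.

Stronger relaxations have mostly been studied on pure noise. Bandeira, Kunisky and Wein \cite{BKW} gave evidence, by quietly planting a solution, that the spectral bound on the Sherrington--Kirkpatrick Hamiltonian cannot be improved efficiently. Ghosh et al.\ \cite{GJJPR} proved this for the Lasserre hierarchy. Lee, Raghavendra and Steurer \cite{LRS} proved that this hierarchy is optimal among semi-definite programs for worst case constraint satisfaction. These results do not give the value or the solution of a strong relaxation on data with a detectable signal.

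\subsection{The Gaussian Cluster Model in high dimension}
We observe independent $x_i\sim\mathcal N(\mu_k,I_d)$, $i\in\mathcal C_k$, where $\mathcal C_1,\dots,\mathcal C_K$ partition $\{1,\dots,n\}$ into clusters of equal size. The number $K\ge2$ and the distances between the means are fixed, and $d/n\to\gamma\in(0,\infty)$. Put $p=K-1$. Only distances will be used, so we assume that the means sum to zero and lie in $\R^p\times\{0\}$. The signal strength is
\[
\theta=\lambda_{\max}\Big(\frac1K\sum_k\mu_k\mu_k^t\Big),
\]
which is $\|\mu_1-\mu_2\|^2/4$ when $K=2$. The spectral threshold is $\theta=\sqrt\gamma$. The affinity matrix is
\[
A_{ij}=f(\|x_i-x_j\|^2/d),
\]
where $f$ is $C^3$ near $2$ and $f'(2)<0$. We set
\[
\beta=-f''(2)/f'(2),\qquad c_0=f(0)-f(2)+2f'(2),\qquad c_1=2|f'(2)|/\gamma .
\]
The $K$-means criterion, $f(s)=-s$, has $\beta=0$. The Gaussian affinity $\exp(-\|x_i-x_j\|^2/h_0^2)$, with $h_0^2$ proportional to $d$, has $\beta=d/h_0^2$.

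\subsection{Our contribution}
We compare all semi-definite relaxations of size up to $\exp(n^{1/16})$, at every signal strength. For two clusters the basic relaxation has the best value, and its refinements all return the same embedding. For any $K$, bounded levels of the Lasserre hierarchy approach the best value.

The mechanism is the following. A solution has a low rank part, which assigns soft labels, and a remainder, which spends the variance left by these labels on fitting the noise. We show that no small relaxation can forbid the remainder, by planting it around the soft labels. Dual certificates give matching upper bounds.

\subsection{Structure of the paper}
Section \ref{sec:main} states the results and Section \ref{sec:proofs} proves them. Section \ref{sec:formulae}, which does not depend on Section \ref{sec:proofs}, studies the equations of the limiting embedding. The quoted inequalities are collected in the appendices.

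\section{Main results}\label{sec:main}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. On $\R^n$ we also use $\ip{u,u'}_n=u^tu'/n$ and its norm $\|\cdot\|_n$. Products of vectors are entrywise. Random quantities converge in probability, and ``w.h.p.'' means with probability tending to one.

\subsection{Cluster matrices and their relaxations}
Encode the labels by the unit vertices of a centered regular simplex of $\R^p$, which are $\pm1$ if $K=2$. A partition into equal classes gives a label matrix $y\in\R^{n\times p}$, and we call $X=yy^t$ its \emph{cluster matrix}. It is related to the $0/1$ cluster matrix $Z$ of \cite{CDF} by $X=(KZ-1_n1_n^t)/p$.

A \emph{relaxation of size $r$} is a deterministic set $\M$ that contains all cluster matrices and is an affine image of an affine section of the cone of $r\times r$ positive semi-definite matrices. A sequence of relaxations is \emph{small} if $\log r=O(n^{1/16})$. Put
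\[
\val(\M)=\sup_{X\in\M}\frac1n\ip{A,X}.
\]
A lower value is a tighter bound on the clustering objective. A \emph{solution} is any $\widehat X\in\M$ attaining $\val(\M)$ up to $o(1)$.

\subsection{The basic program and the Lasserre hierarchy}
The basic relaxation is
\[
\M_0=\{X\succeq0:\ X_{ij}\ge-1/p,\ \operatorname{diag}X=1_n,\ X1_n=0\}.
\]
In terms of $Z$, it is the feasible set of \cite{CDF} with the constraint on the total sum imposed row by row, as in \cite{AL,YS}. The row constraints cancel the leading fluctuations of the norms $\|x_i\|$, whose contribution to $A_{ij}$ is about $\sqrt d$ times that of the means.

For $k\ge2$, let $\M^{(k)}\subset\M_0$ be the $k$th Lasserre relaxation. It consists of the matrices $(\widetilde\E\ip{y_i,y_j})_{ij}$, where $\widetilde\E$ is a pseudo-expectation of degree $2k$ in the label indicators satisfying the equations of a partition into equal classes. Its size is $n^{O(k)}$.

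\subsection{Main results}
The limiting embedding for $K=2$ and $\theta>\sqrt\gamma$ is defined as follows. Let $y$ be a uniform sign, let $z\sim\mathcal N(\sqrt\theta\,y,1)$ given $y$, and let $\xi\sim\mathcal N(0,1)$ be independent of both. Given $m,w,t,\varrho>0$, put $h=mz+w\xi$ and define $v=\varphi(h)\in(-1,1)$ by
\begin{equation}\label{eq:phi}
\frac{t\,v}{\sqrt{1-v^2}}+\varrho\,v=h .
\end{equation}
With $q=\E v^2$, we require
\begin{equation}\label{eq:system}
\begin{gathered}
m=\E[zv],\qquad w=\sqrt{\gamma q}+\E[\xi v],\qquad t=\sqrt{\gamma(1-q)}+\E\sqrt{1-v^2},\\
\varrho=\sqrt\gamma\Big(\frac t{\sqrt{1-q}}-\frac w{\sqrt q}\Big).
\end{gathered}
\end{equation}
A solution exists by Proposition \ref{prop:exist}, and we fix any one.

\begin{theorem}\label{th:two}
Assume $\beta\le1+\sqrt\gamma$, and that $K=2$ or $\theta\le\sqrt\gamma$. Let $\M\subset\M_0$ be a small relaxation, and let $\widehat X$ and $\widehat X_0$ be solutions for $\M$ and $\M_0$. Then
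\[
\val(\M)\to c_0+c_1V\qquad\text{and}\qquad \frac1n\|\widehat X-\widehat X_0\|_F\to0,
\]
where $V$ does not depend on $\M$. More precisely:
\begin{enumerate}
\item[(i)] If $\theta\le\sqrt\gamma$, then $V=(1+\sqrt\gamma)^2$ and $\|\widehat X\|_F/n\to0$.
\item[(ii)] If $K=2$ and $\theta>\sqrt\gamma$, then $V=m^2+w^2+t^2$. On a suitable probability space there is a vector $v\in\R^n$, not depending on $\M$, with $\|\widehat X-vv^t\|_F/n\to0$. Its entries are independent, and $v_i$ has the law of $\varphi(h)$ given that $y$ is the label of $i$.
\end{enumerate}
\end{theorem}

The theorem covers triangle inequalities and the Lasserre hierarchy up to level $n^{1/16}/\log n$. An arbitrary small relaxation can be intersected with $\M_0$, so its value is at least $\val(\M_0)-o(1)$. For large $K$, part (i) includes signal strengths at which exhaustive search does find the clusters better than chance \cite{Banks}.

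\begin{corollary}\label{cor}
In case (ii), let $u$ be the top eigenvector of $\widehat X$, with $\|u\|_n=1$. Up to a global sign, the empirical law of the pairs (label of $i$, $u_i$) converges to that of $(y,\varphi(h)/\sqrt q)$. The proportion of points misclassified by the signs of $u$ tends to
\[
\Phi\Big(-\frac{m\sqrt\theta}{\sqrt{m^2+w^2}}\Big),
\]
where $\Phi$ is the normal distribution function. In both cases there is $c>0$ such that w.h.p.\ every cluster matrix satisfies $\ip{A,X}/n\le\val(\M)-c$.
\end{corollary}

The embedded clusters thus have a bounded, non-Gaussian limiting law. The last assertion shows that some bound on the size is necessary in Theorem \ref{th:two}. The next result needs no condition on $K$, $\theta$ or $\beta$.

\begin{theorem}\label{th:K}
For every $\delta>0$ there is an integer $k$, independent of $n$, such that every small relaxation $\M$ satisfies $\val(\M^{(k)})\le\val(\M)+\delta$ w.h.p.
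\end{theorem}

\begin{remark}
The feasible set is chosen before the data are seen. Adaptive cutting planes and modified objectives are not covered. The exponent $1/16$ has not been optimized.
\end{remark}

Both theorems rest on the following lower bound. Let $\mathcal W_{d'}$ be the law of $GG^t/n$ for an $n\times d'$ standard Gaussian matrix $G$. Throughout, $d'/n\to\gamma$.

\begin{proposition}\label{prop:plant}
Fix $C,\delta>0$ and a small relaxation $\M\subset\M_0$. Consider
\begin{itemize}
\item a symmetric matrix $L$ with $\|L\|\le C$, and an orthogonal projector $\Pi$ of corank at most $\log n$;
\item $p\times p$ matrices $b_i$ with $\|b_i\|\le C$ and $\frac1n\sum_{i\le n}b_ib_i^t=I_p$;
\item independent centered random vectors $\zeta_1,\dots,\zeta_n\in\R^p$ with covariance $I_p$ and $\|\zeta_i\|\le C$, and a cluster matrix $X^*$ that is a function of $\zeta$.
\end{itemize}
Let $\Gamma\in\R^{n\times p}$ have rows $(I+\sqrt\gamma\,b_i)\zeta_i$. If $W\sim\mathcal W_{d'}$, then w.h.p., uniformly in these choices,
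\[
\sup_{X\in\M}\frac1n\ip{L+\Pi W\Pi,X}\ \ge\ \frac1n\,\E\ip{L+\Gamma\Gamma^t/n,X^*}-\delta .
\]
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Two reductions}
The first reduction is the kernel expansion of El Karoui \cite{EK}; see also \cite{CB}. Let $z\in\R^{n\times p}$ collect the first $p$ coordinates of the data.

\begin{lemma}\label{lem:lin}
There are $\eta\sim\mathcal N(0,I_n)$ and $W\sim\mathcal W_{d-p}$, with $z,\eta,W$ independent, such that the matrix $Q=(zz^t+\beta\eta\eta^t)/n+W$ satisfies
\[
\sup_{X\in\M_0}\Big|\frac1n\ip{A,X}-c_0-\frac{c_1}n\ip{Q,X}\Big|\to0 .
\]
\end{lemma}

\begin{proof}
Since $X\succeq0$, $\Tr X=n$ and $X1_n=0$, we may discard matrices of norm $o(1)$ and matrices of the form $(a_i+a_j)_{ij}$. Put $S_{ij}=\ip{x_i,x_j}/d$ and $\psi_i=S_{ii}-1$, so that $A_{ij}=f(2+\psi_i+\psi_j-2S_{ij})$. W.h.p.\ $\|S\|=O(1)$, and all the $\psi_i$ and off-diagonal $S_{ij}$ are $O(\sqrt{\log n/n})$. Expand $f$ to second order off the diagonal. The remainder and the matrix $((\psi_i+\psi_j)S_{ij})$ have norm $o(1)$.

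Write $x_i=(z_i,g_i)$ and $\hat g_i=g_i/\|g_i\|$. Let $N_{ij}=\ip{\hat g_i,\hat g_j}^2-1/(d-p)$ for $i\ne j$, and $N_{ii}=0$. Off the diagonal, $S_{ij}^2$ equals $N_{ij}$ plus a constant, up to $O((\log n/n)^{3/2})$. The kernel defining $N$ has fourth moment $O(d^{-4})$. As an operator on the sphere it is $O(d^{-2})$ times a projector of rank $O(d^2)$. Hence $\E\Tr N^4=O(n^4d^{-6}+n^3d^{-4})\to0$. After adjusting the diagonal, what remains of $A$ is $c_0I-2f'(2)S+f''(2)\psi\psi^t$.

Let $\eta_i$ be the normal quantile transform of $\|g_i\|^2$. The central limit theorem and the convergence of second moments give $\|\sqrt{d/2}\,\psi-\eta\|_n\to0$. Finally, multiply the $\hat g_i$ by fresh chi variables to obtain the rows of a Gaussian matrix $G$ independent of $(z,\eta)$. The ratios of old to new row norms tend to $1$ uniformly, so $\|dS-zz^t-GG^t\|=o(n)$.
\end{proof}

From now on we work with $\val_Q(\M)=\sup_{\M}\ip{Q,X}/n$. The second reduction is Bartlett's decomposition in an adaptively chosen basis, a form of Bolthausen's conditioning argument \cite{Bo}.

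\begin{lemma}\label{lem:bartlett}
Let $N=o(n)$. Let $\xi_1,\dots,\xi_N$ be independent $\mathcal N(0,I_n)$ vectors, independent of a $\sigma$-field $\F_0$, and let $\F_j=\sigma(\F_0,\xi_1,\dots,\xi_j)$. Let $e_1,\dots,e_N$ be orthonormal for $\ip{\cdot,\cdot}_n$, with $e_j$ measurable for $\F_{j-1}$. Let $\Pi_T$ project onto $\{e_1,\dots,e_T\}^\perp$. One can construct $W\sim\mathcal W_{d'}$, independent of $\F_0$, such that in operator norm, uniformly in $T\le N$,
\begin{equation}\label{eq:bartlett}
W=\frac1n\sum_{j\le T}(\sqrt\gamma\,e_j+\xi_j)(\sqrt\gamma\,e_j+\xi_j)^t+\Pi_TW_T\Pi_T+o(1),
\end{equation}
where $W_T\sim\mathcal W_{d'-T}$ is independent of $\F_T$.
\end{lemma}

\begin{proof}
Take independent chi variables $\chi_j$ with $d'-j+1$ degrees of freedom, and an independent $W_N\sim\mathcal W_{d'-N}$. Put
\[
a_j=\chi_je_j/\sqrt n+\Pi_j\xi_j,\qquad R_N=\Pi_NW_N\Pi_N,\qquad R_{j-1}=a_ja_j^t/n+R_j .
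\]
By backward induction, the law of $R_j$ given $\F_j$ and $\chi_1,\dots,\chi_j$ is that of $\Pi_j\mathcal W_{d'-j}\Pi_j$. For the inductive step, rotate the columns of a Gaussian matrix so that its row in direction $e_j$ is carried by the first column. Set $W=R_0$. We have $\max_j|\chi_j-\sqrt{\gamma n}|=o(\sqrt n)$. The triangular array $(e_i^t\xi_j/\sqrt n)_{i\le j}$ has independent standard normal entries, so its norm is $o(\sqrt n)$. We may therefore replace each $a_j$ by $\sqrt\gamma e_j+\xi_j$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:plant}}
The functional used below is the pseudo-calibration of \cite{BHKKMP}, applied to a planted vector problem as in \cite{BKW,GJJPR}. The ideas of approximating a certificate by squares of low degree through entropy, and of relating certificates to low degree tests, come from \cite{LRS} and \cite{HKPRSS}. There are five steps. Constants may depend on $C,\delta,\gamma,K$ and on the constant in the size bound.

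\subsubsection{Step 1: a Gaussian subspace on which $W$ is large}
Let $\ell=\lfloor n^{0.99}\rfloor$ and $J=\lfloor\log n\rfloor$. View $H\in\R^{n\times p\ell}$ as an $n\times\ell$ array of vectors $H_{ia}\in\R^p$, and write $bH$ for the array $(b_iH_{ia})$. Put $\Lambda H=H+\sqrt\gamma\,bH$.

Take independent standard Gaussian arrays $\Xi_0,\dots,\Xi_J$, and let $U=(b\Xi_0,\dots,b\Xi_{J-1})$. Its rows are independent Gaussian vectors with bounded covariances, and $\E U^tU=nI$. Hence $\|U^tU/n-I\|=O(\sqrt{J\ell/n})$. Orthonormalize block after block, by projecting out the earlier blocks and taking the polar factor. Each block moves by $O(\sqrt{J\ell})$, so $U$ moves by $O(J\sqrt\ell)=o(\sqrt n)$.

Apply Lemma \ref{lem:bartlett}, pairing the block $b\Xi_j$ with the fresh block $\Xi_{j+1}$. With $N_j=\sqrt\gamma\,b\Xi_j+\Xi_{j+1}$, we get
\[
nW+o(n)I\succeq\sum_{j<J}N_jN_j^t\succeq\frac1J\Big(\sum_{j<J}N_j\Big)\Big(\sum_{j<J}N_j\Big)^t .
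\]
The array $H=J^{-1/2}(\Xi_1+\dots+\Xi_J)$ is standard Gaussian, and $J^{-1/2}\sum_jN_j$ differs from $\Lambda H$ by $O(\sqrt{n/J})$ in norm. Also $\E\|(I-\Pi)\Lambda H\|_F^2=O(\ell\log n)=o(n)$. It therefore suffices to prove the lower bound for
\[
O_H(X)=\frac1n\big\langle L+(\Lambda H)(\Lambda H)^t/n,\,X\big\rangle .
\]

\subsubsection{Step 2: bounded certificates}
On $\{\|H\|\le2\sqrt n\}$, the function $H\mapsto\sup_\M O_H$ is bounded and $O(n^{-1/2})$-Lipschitz. Apply Gaussian concentration to a Lipschitz extension. This gives a number $c_*=O(1)$ and a set $\mathcal G\subset\{\|H\|\le2\sqrt n\}$, of probability $1-O(e^{-cn})$, on which
\begin{equation}\label{eq:good}
c_*-\delta/4\le\sup_\M O_H\le c_* .
\end{equation}
For $H\in\mathcal G$ and a large constant $C_1$, the affine function $(c_*-O_H)/C_1$ maps $\M$ into $[0,1]$.

We factorize it as in \cite{GPT}, with a rescaling in the spirit of \cite{BDP}. Choose a lift $Y_X\succeq0$ of each cluster matrix $X$. Restrict to the sum of the ranges of these lifts and to their affine hull, which can only shrink $\M$. After a congruence, the determinant is maximized over their convex hull at the identity. First order optimality gives $\Tr Y_X\le r$.

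The identity is strictly feasible. By conic duality, an affine function with values in $[0,1]$ on $\M$ can be written $\ip{F,Y}+a$ on the affine hull, with $F\succeq0$ and $a\ge0$. Evaluation at the identity gives $\Tr F+a\le1$. We absorb $a$ into an extra diagonal entry and keep the letter $r$ for the size. Choose $F$ of least Frobenius norm, and put $F=0$ off $\mathcal G$. We obtain a measurable function with
\begin{equation}\label{eq:cert}
0\preceq F(H)\preceq I,\qquad \ip{F(H),Y_X}=1_{\mathcal G}(H)\,\frac{c_*-O_H(X)}{C_1}
\end{equation}
for every cluster matrix $X$. The entries of $Y_X$ are bounded by $r$.

\subsubsection{Step 3: a smoothed certificate is nearly a sum of smooth squares}
Let $P_s$ be the Ornstein--Uhlenbeck semigroup in the variable $H$. Fix $\eps\in(0,1)$ and choose $R\asymp n^{1/16}$ with $r\le e^R$. We show that there are an integer $J_0\asymp R^2$ and functions $0\preceq a_j\preceq I$ such that, with $\tau=\eps/J_0$,
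\begin{equation}\label{eq:squares}
P_\eps F=\sum_{j\in\mathcal J}P_{(J_0-1-j)\tau}\big[(P_\tau a_j)^2\big]+F',\qquad 0\preceq F'\preceq I,\quad\E\Tr F'\le e^{-10R},
\end{equation}
for some $\mathcal J\subset\{0,\dots,J_0-1\}$.

Start from $F_0=F$. Given $F_j$, of mass $\mu=\E\Tr F_j$, put
\[
a_j=F_j^{1/2},\qquad F_j^\flat=P_\tau F_j-(P_\tau a_j)^2 .
\]
This is a conditional variance, so $0\preceq F_j^\flat\preceq I$. If $\E\Tr F_j^\flat\le\mu/2$, we \emph{split}: we put $j$ in $\mathcal J$ and set $F_{j+1}=F_j^\flat$. Otherwise we \emph{wait}: we set $F_{j+1}=P_\tau F_j$. The identity in \eqref{eq:squares} then holds with $F'=F_{J_0}$. A split at least halves the mass and a wait preserves it, so it remains to bound the number of consecutive waits.

The entropy $\operatorname{Ent}(F_j)=-\E\Tr F_j\log F_j$ lies in $[0,\mu\log(r/\mu)]$, by Jensen's inequality. The scalar inequality $x\log(x/x')-x+x'\ge(\sqrt x-\sqrt{x'})^2$, summed over two eigenbases, gives
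\[
\Tr\big[S(\log S-\log S')-S+S'\big]\ge\|S^{1/2}-S'^{1/2}\|_F^2\qquad(S,S'\succeq0).
\]
Let $H,H'$ have correlation $e^{-\tau}$. Take $S=F_j(H)$ and $S'=\E[S\mid H']=P_\tau F_j(H')$. Then
\[
\operatorname{Ent}(P_\tau F_j)-\operatorname{Ent}(F_j)\ge\E\|S^{1/2}-S'^{1/2}\|_F^2\ge\E\big\|S^{1/2}-\E[S^{1/2}\mid H']\big\|_F^2=\E\Tr F_j^\flat .
\]
Each wait thus raises the entropy by more than $\mu/2$. While $\mu\ge e^{-10R}$, there are at most $22R$ consecutive waits. After $O(R)$ splits the mass is below $e^{-10R}$. This proves \eqref{eq:squares}.

\subsubsection{Step 4: the planted array}
Let $\nu$ be uniform on the unit sphere of $\R^\ell$, independent of $\zeta$, and write $H\nu=(\sum_aH_{ia}\nu_a)_{i\le n}$. Let $H^*$ be a standard Gaussian array conditioned on $H^*\nu=\zeta$. Put $D=\lceil40R/\tau\rceil$, so that $D\asymp n^{3/16}$ and $\tau\asymp n^{-1/8}$. Write $g^{\le D}$ for the Hermite truncation of a function $g$. We claim that, for large $n$ and any function $Y$ of $\zeta$ with $|Y|\le1$,
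\begin{equation}\label{eq:quiet}
\big|\E\big[g^{\le D}(H^*)\,Y\big]\big|\le2\,\|g\|_{L^{1+\tau/2}} .
\end{equation}
All $L^s$ norms here refer to the standard Gaussian measure.

First let $g$ belong to the $k$th Wiener chaos, $1\le k\le D$. Then $\E[g(H^*)\mid\zeta]=\bar g(\zeta)$, where $\bar g(x)=\E_\nu\E[g(H)\mid H\nu=x]$ belongs to the $k$th chaos of $\R^{np}$. The adjoint of $g\mapsto\bar g$ sends $\psi$ to $\E_\nu\psi(H\nu)$. On the $k$th chaos its squared norm is $\E\ip{\nu,\nu'}^k\le(k/\ell)^{k/2}$, where $\nu'$ is an independent copy of $\nu$. Thus $\|\bar g\|_{L^2}^2\le(k/\ell)^{k/2}\|g\|_{L^2}^2$.

Let $h_\alpha$ denote the orthonormal Hermite polynomials. We have $\E h_\alpha(\zeta_i)=0$ for $|\alpha|\in\{1,2\}$, and $\sum_\alpha2^{-|\alpha|}h_\alpha(\zeta_i)^2$ is bounded by Mehler's formula. Hence $\sum_\alpha s^{|\alpha|}(\E h_\alpha(\zeta_i))^2\le1+C's^3$ for $0\le s\le1/2$. Taking the product over $i$ with $s=(k/n)^{1/3}$ gives
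\[
\sum_{|\alpha|\le2k}(\E h_\alpha(\zeta))^2\le(n/k)^{2k/3}e^{C'k}.
\]
Expand $\bar g^2$ in Hermite polynomials, and use the Cauchy--Schwarz inequality and $\|\bar g^2\|_{L^2}\le3^k\|\bar g\|_{L^2}^2$. We obtain
\[
\E\,\bar g(\zeta)^2\le\big(C''k^{1/6}n^{1/3}\ell^{-1/2}\big)^k\|g\|_{L^2}^2\le(\tau/8)^k\|g\|_{L^2}^2 ,
\]
because $\frac1{32}+\frac13-0.495<-\frac18$. For a general $g$, hypercontractivity bounds the $L^2$ norm of its $k$th chaos component by $(\tau/2)^{-k/2}\|g\|_{L^{1+\tau/2}}$. That component contributes at most $2^{-k}\|g\|_{L^{1+\tau/2}}$ to \eqref{eq:quiet}. Summing over $0\le k\le D$ proves the claim.

\subsubsection{Step 5: conclusion}
For a matrix function $S$, put $\mathcal E(S)=\E\ip{S^{\le D}(H^*),Y_{X^*}}$. By \eqref{eq:quiet},
\[
|\mathcal E(S)|\le2r^3\max_{a,a'}\|S_{aa'}\|_{L^{1+\tau/2}} .
\]
We evaluate $\mathcal E(P_\eps F)$ in two ways.

In \eqref{eq:squares}, the entries of $F'$ have $L^2$ norm at most $e^{-5R}$, so $\mathcal E(F')\to0$. Let $u=P_\tau a_j$ and $u_0=u^{\le D/2}$. Since $P_{\tau/2}$ is a contraction from $L^2$ to $L^{2+\tau}$, the entries of $u-u_0$ have $L^{2+\tau}$ norm at most $e^{-\tau D/4}\le e^{-10R}$. The entries of $u$ are bounded by $1$. For any $s\ge0$, those of $P_s[u^2-u_0^2]$ therefore have $L^{1+\tau/2}$ norm at most $3re^{-10R}$. Now $P_s[u_0^2]$ is a polynomial of degree at most $D$ that is positive semi-definite at every point. Hence $\mathcal E(P_s[u_0^2])\ge0$, and
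\[
\mathcal E(P_\eps F)\ge-6J_0r^4e^{-10R}-o(1)=-o(1).
\]

Next apply $P_\eps$ and the truncation to \eqref{eq:cert}. This gives an identity of polynomials, which we evaluate at $(H^*,X^*)$. The function $1_{\mathcal G^c}(H)(c_*-O_H(X))$ is a combination of $n^2+1$ functions of $H$ of exponentially small $L^2$ norm, with coefficients $1$ and $X_{ij}\in[-1,1]$. By \eqref{eq:quiet} it contributes $o(1)$. As $O_H$ is quadratic in $H$,
\[
C_1\,\mathcal E(P_\eps F)=c_*-\E\,(P_\eps O)_{H^*}(X^*)+o(1).
\]
Finally $P_\eps[(\Lambda H)(\Lambda H)^t]\succeq e^{-2\eps}(\Lambda H)(\Lambda H)^t$, and $(\Lambda H^*)\nu=\Gamma$ implies $(\Lambda H^*)(\Lambda H^*)^t\succeq\Gamma\Gamma^t$. Therefore
\[
c_*\ge\frac1n\E\ip{L+e^{-2\eps}\Gamma\Gamma^t/n,X^*}-o(1).
\]
Since $\|\Gamma\Gamma^t/n\|=O(1)$, a small $\eps$ and \eqref{eq:good} complete the proof. \qed

\subsection{Proof of Theorem \ref{th:two} and Corollary \ref{cor}}
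Steps 1 to 4 treat case (ii). We use the notation
\begin{equation}\label{eq:notation}
\omega=\sqrt{1-v^2},\qquad B=\omega/t,\qquad\alpha_0=1-\E B,\qquad\alpha_1=1-\E\varphi'(h),
\end{equation}
and the facts collected in Proposition \ref{prop:stable}.

\subsubsection{Step 1: construction of $v$}
Fix $T$. Let $g_0,\xi_1,\dots,\xi_T$ be independent standard normal variables, independent of $(y,z)$. Define recursively
\[
u_j=\varphi(mz+wg_{j-1})/\sqrt q=\sum_{i\le j}c_{ji}e_i,\qquad g_j=\sum_{i\le j}c_{ji}\xi_i ,
\]
where $(e_i)$ is the Gram--Schmidt orthonormalization of $(u_i)$ in $L^2$. By induction, $\E u_j^2=1$ and $g_j$ is standard normal and independent of $(y,z)$. Also $c_{jj}\ne0$, since for $j\ge2$ the variable $u_j$ is the first to depend on $\xi_{j-1}$. Expand in Hermite polynomials of the Gaussian argument and use $1-c^k\le k(1-c)$ on $[-1,1]$. For $j\ge2$ this gives
\[
\E(u_{j+1}-u_j)^2\le\rho_0\,\E(g_j-g_{j-1})^2=\rho_0\,\E(u_j-u_{j-1})^2,\qquad\rho_0=\frac{w^2}q\,\E\varphi'(h)^2<1 .
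\]

Evaluate these functions on the $n$ independent rows. The resulting vectors $e_j$ are orthonormal up to $o(1)$. Correct them by Gram--Schmidt and apply Lemma \ref{lem:bartlett} with $\F_0=\sigma(z,\eta,g_0)$. Formula \eqref{eq:bartlett} is unchanged if the same orthogonal $T\times T$ matrix is applied to $(e_j)$ and to $(\xi_j)$. Choose one with first row $(c_{Ti})_i$, so that the first pair becomes $(u_T,g_T)$.

Now let $T=T_n\le\log n$ tend to infinity slowly enough, and rename the rotated vectors $e_j,\xi_j$. Then \eqref{eq:bartlett} holds, the vectors $z,\eta,\xi_1,\dots,\xi_T$ are independent, and
\[
v_i:=\varphi(mz_i+w\xi_{1i})\qquad\text{satisfies}\qquad\|e_1-v/\sqrt q\|_n\to0 .
\]
The letters $h,\omega,B$ will also denote the corresponding vectors. We have $Q=L+\Pi_TW_T\Pi_T+o(1)$, with
\[
nL=zz^t+\beta\eta\eta^t+\sum_{j\le T}(\sqrt\gamma e_j+\xi_j)(\sqrt\gamma e_j+\xi_j)^t .
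\]

\subsubsection{Step 2: lower bound}
Condition on $\F_T$ and fix $\rho\in(0,1)$. Draw independent signs $y_i^*$ with means $\rho v_i$. Set $\zeta_i=(y_i^*-\rho v_i)/\sqrt{1-\rho^2v_i^2}$ and $b=\omega/\|\omega\|_n$. Since $\E v=0$, flipping $o(n)$ signs balances $y^*$; let $X^*$ be the resulting cluster matrix. The law of large numbers and \eqref{eq:system} give
\begin{gather*}
\ip{z,y^*}_n\to\rho m,\qquad\ip{\eta,y^*}_n\to0,\qquad\ip{\sqrt\gamma e_1+\xi_1,y^*}_n\to\rho w,\\
\ip{\Gamma,y^*}_n\to\E\Big[\Big(1+\frac{\sqrt\gamma\,\omega}{\sqrt{1-q}}\Big)\sqrt{1-\rho^2v^2}\Big]\ge t .
\end{gather*}
The flips do not affect these limits, and the other terms of $L$ are positive semi-definite. Apply Proposition \ref{prop:plant} and let $\rho\to1$ to get $\val_Q(\M)\ge V-o(1)$.

\subsubsection{Step 3: a dual certificate and its approximate kernel}
Let $\Delta$ be diagonal with entries $\gamma/\alpha_0+1/B_i$, and put $S(u)=\ip{u,(\Delta-Q)u}_n$. By Proposition \ref{prop:stable}, $\Tr\Delta/n\to V$ and $\Delta v=h+\gamma v/\alpha_1$. By \eqref{eq:bartlett} and \eqref{eq:system}, $Qv=mz+w(\sqrt{\gamma/q}\,v+\xi_1)+o(1)$. Hence
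\begin{equation}\label{eq:null}
\|(\Delta-Q)v\|_n\to0 .
\end{equation}
Let $\mathcal U=\{u\perp v:\|u\|_n=1\}$ and $q'=\E[v^2\omega^2]/(1-q)$. We prove two claims.
\begin{enumerate}
\item[(a)] $\min_{\mathcal U}S\ge-o(1)$.
\item[(b)] For all $\delta,M>0$ there is $\kappa>0$ such that w.h.p.\ each $u\in\mathcal U$ with $S(u)\le\kappa$ has $\|u\|_\infty>M$ and $|\ip{v^2,u^2}_n-q'|<\delta$.
\end{enumerate}

Both are lower bounds for $S$ on compact sets determined by $\F_T$. As in \cite{Ce}, we apply a Gaussian comparison conditionally on $\F_T$. By Theorem \ref{th:gordon}, it suffices to prove them with $\ip{u,\Pi_TW_T\Pi_Tu}_n$ replaced by $(\sqrt\gamma\|\Pi_Tu\|_n+\ip{g,u}_n)^2$, where $g$ is a fresh Gaussian vector. Here we used $\|g-\Pi_Tg\|_n\to0$. Call the modified function $S'$, and let $\Xi=(\xi_2,\dots,\xi_T,g)$. For $u\in\mathcal U$, the triangle and Cauchy--Schwarz inequalities give
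\[
\sum_{j=2}^T\ip{\sqrt\gamma e_j+\xi_j,u}_n^2+\big(\sqrt\gamma\|\Pi_Tu\|_n+\ip{g,u}_n\big)^2\le\big(\sqrt\gamma+\|\Xi^tu/n\|\big)^2\le\frac\gamma{\alpha_0}+\frac{\|\Xi^tu/n\|^2}{\E B}.
\]
Since $\ip{e_1,u}_n=o(1)$,
\[
S'(u)\ge\ip{u,u/B}_n-\ip{z,u}_n^2-\ip{\xi_1,u}_n^2-\beta\ip{\eta,u}_n^2-\frac{\|\Xi^tu/n\|^2}{\E B}-o(1).
\]

Put $\tilde u=u/\sqrt B$, which is orthogonal to $\sqrt Bv$. The three families $\sqrt B(z,\xi_1,v)$, $\sqrt B\eta$ and $\sqrt B\,\Xi$ are asymptotically orthogonal to one another. Their Gram matrices approach their expectations in operator norm, the last one being $(\E B)I$. Let $\tilde u_0$ be the projection of $\tilde u$ on the span of the third family; its norm $\|\tilde u_0\|_n$ is $O(1)$. Proposition \ref{prop:stable}(ii) and $\beta\,\E B<1$ now give, for some $c>0$,
\[
S'(u)\ge c\,\|\tilde u-\tilde u_0\|_n^2-o(1).
\]
This proves (a). Since $B$ is bounded and proportional to $b$, it also shows that $S'(u)\le2\kappa$ puts $u$ within $O(\sqrt\kappa)+o(1)$ of a vector $b\,\Xi a$ with $\|a\|=1$.

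Uniformly in such $a$, we have $\ip{v^2,(b\,\Xi a)^2}_n\to q'$. Moreover the $\|\cdot\|_n$ distance from $b\,\Xi a$ to the cube $[-M,M]^n$ tends to a positive constant. For fixed $a$ this is the law of large numbers, and Gaussian concentration with a net of cardinality $e^{O(T)}$ makes it uniform. Taking $\kappa$ small proves (b).

\subsubsection{Step 4: all near maximizers are close to $vv^t$}
Let $X\in\M_0$ and $e=v/\|v\|_n$. Decompose along $e$ and its orthogonal complement:
\begin{equation}\label{eq:decomp}
X=c\,ee^t+eu^t+ue^t+\sum_j\lambda_ju_ju_j^t .
\end{equation}
Here the $u_j\in\mathcal U$ are orthogonal, $\lambda_j\ge0$ and $c+\sum_j\lambda_j=1$. Positivity of $X$ gives $\|u\|_n^2\le\max_j\lambda_j$. By \eqref{eq:null},
\[
\ip{Q,X}/n=V-\sum_j\lambda_jS(u_j)+o(1).
\]
With (a) and Step 2, this proves $\val_Q(\M)\to V$.

If $X$ is the Gram matrix of unit vectors $s_i$, the last sum in \eqref{eq:decomp} is the Gram matrix of the vectors $s_i-e_i\frac1n\sum_le_ls_l$. Its diagonal is thus bounded by a constant $M_0$, and $\lambda_j\|u_j\|_\infty^2\le M_0$.

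Given $\delta\in(0,1)$, take $\kappa$ from (b) with $M=\sqrt{M_0/\delta}$, and suppose $\ip{Q,X}/n\ge V-\delta\kappa/2$. By (a), the indices with $S(u_j)>\kappa$ have total weight less than $\delta$. For the other indices, (b) gives $\lambda_j<\delta$. So all $\lambda_j$ are below $\delta$, and $\|X-c\,ee^t\|_F=O(\sqrt\delta)n$.

To find $c$, pair the diagonal of \eqref{eq:decomp} with $v^2$ and use (b) again. With $q''=\E v^4/q$,
\[
q=c\,q''+(1-c)q'+O(\sqrt\delta)+o(1).
\]
On the other hand $q=qq''+(1-q)q'$, and $q''>q>q'$ because $v^2$ is not constant. Hence $c=q+O(\sqrt\delta)+o(1)$. We have shown that w.h.p., for all $X\in\M_0$,
\begin{equation}\label{eq:rigid}
\ip{Q,X}/n\ge V-\delta\kappa/2\quad\Longrightarrow\quad\|X-vv^t\|_F=O(\sqrt\delta)\,n .
\end{equation}
By Step 2 this applies to both $\widehat X$ and $\widehat X_0$, and (ii) follows.

\subsubsection{Step 5: the case $\theta\le\sqrt\gamma$}
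Apply Proposition \ref{prop:plant} with $L=Q-W$, $\Pi=I$, $b_i=I$ and $\zeta_i=\sqrt p\,y_i^*$, where the labels $y_i^*$ are independent and uniform. Changing $o(n)$ labels balances them. We have $\|\Gamma^ty^*/n\|_F^2\to(1+\sqrt\gamma)^2=V$, and $L$ contributes $o(1)$. So $\val_Q(\M)\ge V-o(1)$.

For the upper bound take $\Delta=VI$. After the Gaussian comparison, for $\|u\|_n=1$,
\begin{align*}
S'(u)&=V-\|z^tu/n\|^2-\beta\ip{\eta,u}_n^2-(\sqrt\gamma+\ip{g,u}_n)^2\\
&\ge(1+\sqrt\gamma)\operatorname{dist}_n\big(u,\operatorname{span}(z,\eta,g)\big)^2-o(1).
\end{align*}
We used $\|z^tz/n\|\to1+\theta\le1+\sqrt\gamma$, the bound on $\beta$, and $(\sqrt\gamma+x)^2\le(1+\sqrt\gamma)(\sqrt\gamma+x^2)$. The unit vectors of this span stay at a positive distance from any fixed cube. The argument of Step 4, without the direction $e$, gives $\val_Q(\M_0)\le V+o(1)$ and \eqref{eq:rigid} with $v=0$. This proves (i). \qed

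\subsubsection{Proof of Corollary \ref{cor}}
By the Davis--Kahan theorem, $\|u\mp v/\sqrt q\|_n\to0$. The variable $\varphi(h)$ has no atom and has the sign of $h$, and $yh\sim\mathcal N(m\sqrt\theta,m^2+w^2)$. This gives the limiting law and the error rate. A cluster matrix has $\|X\|_F=n/\sqrt p$, whereas $\|v\|_n^2$ tends to $q<1$ in case (ii) and is $0$ in case (i). The last assertion follows from \eqref{eq:rigid} with a small $\delta$. \qed

\subsection{Proof of Theorem \ref{th:K}}
Intersecting with $\M_0$, we may assume $\M\subset\M_0$. Fix $\eps\in(0,1/2)$. Below, $C$ does not depend on $\eps$.

\subsubsection{Step 1: nested partitions}
We build partitions $\mathcal P_j$ of $\{1,\dots,n\}$, for $0\le j\le\lceil\eps^{-2}\rceil$, starting from the trivial one. Suppose that $\mathcal P_j$ has $N_j$ cells, and let $E_j$ be the projector that averages over cells. Complete the vectors already chosen into an orthonormal basis $e_1,\dots,e_{N_j}$ of the range of $E_j$, and draw the corresponding Gaussian vectors $\xi_l$. Let $\Omega_j$ be the matrix with columns $z$, $\eta$ and $\sqrt\gamma e_l+\xi_l$, $l\le N_j$.

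To get $\mathcal P_{j+1}$, refine $\mathcal P_j$ according to a fixed finite partition of the values of $(z,\eta,\xi_1,\dots,\xi_{N_j})$. Take it fine enough that $\|(I-E_{j+1})\Omega_j\|\le\eps\sqrt n$ w.h.p. Split further so that $N_{j+1}$ is deterministic and independent of $n$. By Lemma \ref{lem:bartlett}, for each $j$,
\[
Q=L_j+(I-E_j)W^{(j)}(I-E_j)+o(1).
\]
Here $L_j=\Omega_j\operatorname{diag}(I_p,\beta,I)\Omega_j^t/n$, we have $\|\Omega_j\|\le C\sqrt n$ w.h.p., and $W^{(j)}$ is a Wishart matrix independent of $\F_{N_j}$.

\subsubsection{Step 2: lower bounds}
A point $x$ of the simplex is the mean of a unique law on the vertices. Let $\Sigma(x)$ be the covariance of this law; it is concave in $x$, and $\Sigma(0)=I/p$. Call $u\in\R^{n\times p}$ a \emph{profile} for $\mathcal P_j$ if its rows lie in the simplex, sum to zero and are constant on cells.

Multiply a fine enough net of profiles by $1-\eps$. This gives a set $\mathcal N_j$, of cardinality bounded in $n$, with the following property. For every profile $\bar u$ there is $u\in\mathcal N_j$ of the form $(1-\eps)\bar u+\eps u'$, where the rows of $u'$ lie in the simplex. In particular
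\begin{equation}\label{eq:net}
\|u-\bar u\|_F\le2\eps\sqrt n,\qquad\Sigma(u_i)\succeq(1-\eps)\Sigma(\bar u_i).
\end{equation}

Fix $u\in\mathcal N_j$. Put $\Sigma_i=\Sigma(u_i)\succeq\eps I/p$ and $\bar\Sigma=\frac1n\sum_i\Sigma_i$. Over positive definite $p\times p$ matrices $D_0$ and $D_1,\dots,D_n$, the latter constant on cells,
\[
\text{minimize}\quad\Tr D_0\bar\Sigma+\frac1n\sum_{i\ge1}\Tr D_i\Sigma_i\qquad\text{subject to}\quad\gamma D_0^{-1}+\frac1n\sum_{i\ge1}D_i^{-1}\preceq I .
\]
This problem is convex, coercive and strictly feasible. At the optimum there is a multiplier $\Upsilon$ with
\[
D_i\Sigma_iD_i=\Upsilon,\qquad D_0\bar\Sigma D_0=\gamma\Upsilon .
\]
So $\Upsilon\succ0$, the constraint is an equality, and the minimum is $\Tr\Upsilon$. Testing with multiples of the identity gives $\Tr\Upsilon\le(1+\sqrt\gamma)^2$.

Put $a_i=D_i^{-1}\Upsilon^{1/2}$ and $\Theta=(\gamma\Upsilon)^{-1/2}D_0$, so that $a_ia_i^t=\Sigma_i$ and $\Theta\bar\Sigma\Theta^t=I$. Draw independent labels $y_i^*$ with means $u_i$. Set $\zeta_i=a_i^{-1}(y_i^*-u_i)$ and $b_i=\Theta a_i$, which are bounded in terms of $\eps$. Then
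\[
\frac1n\Gamma^ty^*=\frac1n\sum_{i\ge1}a_i^t+\sqrt\gamma\,\Theta\bar\Sigma+o(1)=\Upsilon^{1/2}\Big(\frac1n\sum_{i\ge1}D_i^{-1}+\gamma D_0^{-1}\Big)+o(1)=\Upsilon^{1/2}+o(1).
\]
Changing $o(n)$ labels balances $y^*$, and $L_j$ has bounded rank. Proposition \ref{prop:plant}, applied given $\F_{N_j}$, shows that w.h.p., for all $j$ and all $u\in\mathcal N_j$,
\begin{equation}\label{eq:lowK}
\val_Q(\M)\ge\ip{L_j,uu^t}/n+\Tr\Upsilon-\eps .
\end{equation}

\subsubsection{Step 3: upper bounds}
For the same $j$ and $u$, let $\mathbf D$ be block diagonal with blocks $D_0+D_i$. We claim that
\begin{equation}\label{eq:free}
W^{(j)}\otimes I_p\preceq(1+o(1))\,(\mathbf D+o(1)I).
\end{equation}
Write $W^{(j)}=GG^t/n$, where $G$ has $d'$ columns. Apply Theorem \ref{th:free} to
\[
S=\begin{pmatrix}-\mathbf D&G\otimes I_p/\sqrt n\\G^t\otimes I_p/\sqrt n&-I\end{pmatrix},
\]
for which $\sigma_S=O(1)$ and $v_S=O(n^{-1/2})$. Take $Z$ block diagonal, with blocks $D_i^{-1}$ for the $n$ rows of $G$ and $(n/d')D_0$ for its columns. The matrix $Z^{-1}+S_0+\sum_lS_lZS_l$ then has blocks $0$ for the rows and $(d'/n-\gamma)D_0^{-1}$ for the columns. Since $D_0\succeq\gamma I$, we get $S\preceq o(1)I$. A Schur complement gives \eqref{eq:free}.

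Now take any pseudo-expectation $\widetilde\E$ of degree $4$ as in the definition of $\M^{(2)}$. Put $X=\widetilde\E\,yy^t$ and $s=\widetilde\E\,y$. The increments $(E_{j+1}-E_j)s$ are orthogonal, so for some $j$ we have $\|(E_{j+1}-E_j)s\|_F\le\eps\sqrt n$. The matrix $\bar u=E_js$ is a profile; choose $u$ as in \eqref{eq:net}. By Step 1, $\|\Omega_j^t(s-u)\|_F\le C\eps n$. Hence
\[
\ip{L_j,X}/n\le\ip{L_j,uu^t}/n+C\eps+C_\eps\|X-ss^t\|_F/n ,
\]
where $C_\eps$ bounds all the norms $\|L_j\|_F$.

Put $\tilde y=(I-E_j)y$. The matrix $\widetilde\E\,y_iy_i^t$ is an affine function of $s_i$. Therefore, on each cell, the average of $\widetilde\E\,\tilde y_i\tilde y_i^t$ is at most $\Sigma(\bar u_i)\preceq\Sigma_i/(1-\eps)$. By \eqref{eq:free},
\[
\frac1n\ip{(I-E_j)W^{(j)}(I-E_j),X}\le\frac{\Tr\Upsilon}{1-\eps}+o(1).
\]
Combine these two bounds with \eqref{eq:lowK}. W.h.p., simultaneously for all such $\widetilde\E$,
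\[
\ip{Q,X}/n\le\val_Q(\M)+C\eps+C_\eps\|X-ss^t\|_F/n .
\]
By Theorem \ref{th:round}, each point of $\M^{(k)}$ is an average of such matrices $X$, over which $\|X-ss^t\|_F/n$ has mean $O(k^{-1/2}+n^{-1/2})$. Choose $\eps$ small and then $k$ large. \qed

\section{Explicit formul{\ae} for the limiting embedding}\label{sec:formulae}
In this section $K=2$ and $\theta>\sqrt\gamma$, and we use the notation \eqref{eq:notation}.

\begin{proposition}\label{prop:exist}
The system \eqref{eq:system} has a solution with $m,w,t,\varrho>0$.
\end{proposition}

\begin{proof}
With $h=mz+w\xi$, maximize
\[
F=\E\big[hv+t\sqrt{1-v^2}\big]+\sqrt\gamma\,\big(w\sqrt q+t\sqrt{1-q}\big)
\]
over unit vectors $(m,w,t)\in\R_+^3$, numbers $q\in[0,1]$, and functions $v$ of $(z,\xi)$ with $|v|\le1$ and $\E v^2\le q$. The maximum $F^*$ is attained, by weak compactness and concavity in $v$.

First, $F^*>1+\sqrt\gamma$. Let $c=\sqrt\gamma/\theta$ and $e=\sqrt{(1-c^2)/(1+\theta)}\,z+c\xi$. Then $\E e^2=1$ and
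\[
(\E ze)^2+(\sqrt\gamma+\E\xi e)^2=1+\theta+\gamma+\gamma/\theta>(1+\sqrt\gamma)^2 .
\]
The inequality persists for a bounded approximation of $e$ of unit norm. Take $v=\eps e$ and $q=\eps^2$, and optimize $(m,w,t)$. This gives $F^2=(1+\sqrt\gamma)^2+c'\eps^2+O(\eps^4)$ with $c'>0$.

Consider a maximizer. If $m=0$ or $q=0$, then $F\le1+\sqrt\gamma$, which is excluded. Suppose $t=0$, so that $F^*\le\E|h|+\sqrt\gamma w$. The parameters $(m,w,\eps)/\sqrt{1+\eps^2}$ with $q=1$ achieve $(\E\sqrt{h^2+\eps^2}+\sqrt\gamma w)/\sqrt{1+\eps^2}$. This is larger for small $\eps$, because $\E|h|^{-1}=\infty$. So $t>0$. If $q=1$, replacing $(v,q)$ by $(\sqrt{1-\eps}\,v,1-\eps)$ gains $t\sqrt{\gamma\eps}$ and loses $O(\eps)$. So $0<q<1$.

For fixed $(m,w,t)$ the problem is concave in $(v,q)$ and strictly feasible. Let $\varrho/2\ge0$ be the multiplier of the constraint $\E v^2\le q$. Optimality in $v$ gives \eqref{eq:phi}, and optimality in $q$ gives the last equation of \eqref{eq:system}. The right sides of the first three equations are nonnegative, since $\varphi$ is odd and increasing. Optimality in $(m,w,t)$ shows that they equal $F^*(m,w,t)$; in particular $w>0$. Multiplying $(m,w,t,\varrho)$ by $F^*$ leaves $v$ unchanged and makes all four equations hold.

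Gaussian integration by parts gives $\E\xi v=w\,\E\varphi'(h)$. The equations then read
\begin{equation}\label{eq:alpha}
\alpha_0=\frac{\sqrt{\gamma(1-q)}}t,\qquad\alpha_1=\frac{\sqrt{\gamma q}}w,\qquad\varrho=\frac\gamma{\alpha_0}-\frac\gamma{\alpha_1}.
\end{equation}
Since $\varphi'=(t/\omega^3+\varrho)^{-1}<B$ almost surely, we have $\alpha_1>\alpha_0$. Thus $\varrho>0$, and the constraint is active: $\E v^2=q$.
\end{proof}

The second part of the next proposition is what makes the low rank part of the solution one dimensional.

\begin{proposition}\label{prop:stable}
Every positive solution of \eqref{eq:system} satisfies \eqref{eq:alpha}, $h=v/B+\varrho v$, and the following.
\begin{enumerate}
\item[(i)] $w^2\,\E\varphi'(h)^2<q$, \ $\E B<1/(1+\sqrt\gamma)$, \ and $\gamma/\alpha_0+\E[1/B]=m^2+w^2+t^2$.
\item[(ii)] There is $c>0$ such that $(\E uz)^2+(\E u\xi)^2\le(1-c)\,\E[u^2/B]$ whenever $\E uv=0$.
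\end{enumerate}
\end{proposition}

\begin{proof}
Formula \eqref{eq:alpha} was derived above, and $h=v/B+\varrho v$ is \eqref{eq:phi}. Put $\sigma^2=m^2+w^2$ and $g=\alpha_0/\gamma$. Computing $\E hv$ from \eqref{eq:system} and from \eqref{eq:phi}, and integrating by parts in $\E zv$, we find
\begin{equation}\label{eq:ids}
\sigma^2-\E[v^2/B]=q/g,\qquad\sqrt\theta\,\E yv=m\alpha_1,\qquad\E B^2=g\alpha_0 .
\end{equation}
For (i), we have $w^2\E\varphi'^2/q\le w^2\E B^2/q=(\alpha_0/\alpha_1)^2<1$. The bound on $\E B=\E\omega/t$ follows from $\E\omega<\sqrt{1-q}$. Finally $\E[1/B]=\E[v^2/B]+t^2(1-\alpha_0)$ and $t^2\alpha_0=\gamma(1-q)/\alpha_0$, which give the last identity.

\smallskip\noindent\emph{Reduction of (ii) to a scalar inequality.}
The left side has finite rank, so it suffices to prove the strict inequality with $c=0$ for $u\ne0$. Let
\[
h^\perp=(wz-m\xi)/\sigma=s'y+N',\qquad s'=w\sqrt\theta/\sigma,
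\]
where $N'$ is standard normal and independent of $(y,h)$. When $\E uv=0$ we have $\E uh=\E[uv/B]$. We must therefore show that $(\E uh^\perp)^2<\mathfrak a(u,u)$, where
\[
\mathfrak a(u,u')=\E[uu'/B]-\E[uv/B]\,\E[u'v/B]/\sigma^2 .
\]
By \eqref{eq:ids}, $\mathfrak a$ is positive definite, and the operator $\mathcal S\psi=B\psi+g\,v\,\E[v\psi]/q$ satisfies $\mathfrak a(u,\mathcal S\psi)=\E u\psi$. Hence $(\E u\psi)^2\le\mathfrak a(u,u)\,\E[\psi\mathcal S\psi]$. Take $\psi=h^\perp-\kappa s'v$, with
\[
\kappa=\frac{\E[(B+g)vy]}{\E[(B+g)v^2]} .
\]
Then $\E u\psi=\E uh^\perp$. The function $u_0=\mathcal S(y-\kappa v)$ is orthogonal to $v$, and $\E[\psi\mathcal S\psi]=\E B+s'^2\,\E yu_0$. So it suffices to prove $s'^2\,\E yu_0<\alpha_0$.

Write $u_0=B(y-\kappa v)+jv$ with $j=g(\E yv/q-\kappa)$. By \eqref{eq:ids}, $\E hu_0=\E[u_0v/B]=j\sigma^2$. Let $U=-dB/dh=v\varphi'/(t\omega)$, which has the sign of $h$. Given $y$, the variable $h$ is $\mathcal N(m\sqrt\theta y,\sigma^2)$, and integration by parts yields
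\[
\frac{m\sqrt\theta}{\sigma^2}\,\E yu_0=j\alpha_1+\E[U(y-\kappa v)]+\kappa\,\E[B\varphi'] .
\]
Multiplying by $w^2\sqrt\theta/m$ and using \eqref{eq:alpha} and \eqref{eq:ids}, we get
\[
s'^2\,\E yu_0=\alpha_0+\frac{w^2\sqrt\theta}m\big(\E[Uy]-\kappa N\big),\qquad N=g\alpha_1-\E[B\varphi']+\E[Uv].
\]
Put $\tau=\E[y\mid h]=\tanh(Lh/\varrho)$, where $L=\varrho m\sqrt\theta/\sigma^2$. It remains to prove
\begin{equation}\label{eq:goal}
\E[U\tau]<\kappa N .
\end{equation}

\smallskip\noindent\emph{Two bounds on $N$.}
Differentiate $Bh=v+\varrho Bv$ in $h$ and take expectations. Since $\alpha_1-\alpha_0=\varrho g\alpha_1$,
\begin{equation}\label{eq:N1}
N=\E[Uh]/\varrho=\E\Big[U\Big(v+\frac{tv}{\varrho\omega}\Big)\Big].
\end{equation}
Next, $g\alpha_1\ge\E B^2$ and $B(B-\varphi')=U(v+\varrho\omega^3/(tv))$. Hence $N\ge\E[U(2v+\varrho\omega^3/(tv))]$. Averaging this with \eqref{eq:N1} and using the inequality of arithmetic and geometric means gives
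\begin{equation}\label{eq:N2}
N\ge\E\big[|U|\,(\tfrac32|v|+\omega)\big].
\end{equation}

\smallskip\noindent\emph{Two bounds on $\kappa$.}
Let $\E^\sharp$ be the expectation with density proportional to $(B+g)v^2$, so that $\kappa=\E^\sharp[\tau/v]$. Put $\lambda=\varrho B/(1+\varrho B)$; then $h/\varrho=v/\lambda$. Concavity of $\tanh$ gives $\tau/v\ge\tanh(L/\lambda)$. Since $1/\lambda\ge1+t/\varrho$,
\begin{equation}\label{eq:k1}
\kappa\ge\tanh\big(L(1+t/\varrho)\big).
\end{equation}
As $B$ decreases with $v^2$, Chebyshev's association inequality gives
\[
\E^\sharp[\varrho B]\le\varrho\,\frac{\E[(B+g)B]}{\E[B+g]}\le\varrho\,\frac{\E B^2}{\E B}=\frac{\alpha_0}{\alpha_1}\cdot\frac{\alpha_1-\alpha_0}{1-\alpha_0}\le1 .
\]
Now use $\tanh x\ge x/\sqrt{1+x^2}$, the bound $\lambda^2\le\varrho B/4$, and Jensen's inequality:
\begin{equation}\label{eq:k2}
\kappa\ge\E^\sharp\Big(1+\frac{\varrho B}{4L^2}\Big)^{-1/2}\ge\frac{2L}{\sqrt{1+4L^2}}\ge\min\big(L,\sqrt3/2\big).
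\end{equation}

\smallskip\noindent\emph{Proof of \eqref{eq:goal}.}
If $\kappa\ge L$, then $|\tau|<\kappa|h|/\varrho$ almost surely, and \eqref{eq:N1} concludes. Otherwise $\kappa\ge\sqrt3/2$ by \eqref{eq:k2}. By \eqref{eq:N2} it is then enough to check that $|\tau|<\kappa(\frac32|v|+\omega)$. Where $v^2\ge1/2$, the right side is at least $3\kappa/2>1$. Where $v^2<1/2$, we have $|h|/\varrho<1+t/\varrho$, so $|\tau|<\kappa$ by \eqref{eq:k1}, while $\frac32|v|+\omega\ge1$.
\end{proof}

\section{Conclusions}
For two overlapping clusters in proportional dimension, the embedding proposed in \cite{CDF}, with row constraints, has an explicit limit. No refinement of size up to $\exp(n^{1/16})$ changes it. Improving its error rate therefore requires something other than a tighter fixed feasible set of that size, such as another objective or a further estimation stage. For any number of clusters, bounded Lasserre levels approach the best value in the same class.

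Some cases remain open. For $K\ge3$ and $\theta>\sqrt\gamma$, and for $\beta>1+\sqrt\gamma$, we have compared values only. We have not identified the embedding there, or decided whether $\M_0$ is already optimal. Unequal cluster sizes and general covariance matrices are not treated.

\appendix
\section{Gaussian inequalities}
For a standard Gaussian vector, a $c$-Lipschitz function deviates from its mean by more than $s$ with probability at most $2e^{-s^2/(2c^2)}$. The Ornstein--Uhlenbeck semigroup multiplies the $k$th chaos by $e^{-ks}$. By Nelson's theorem \cite{Ja}, $P_s$ is a contraction from $L^a$ to $L^{a'}$ when $1<a\le a'$ and $a'-1\le e^{2s}(a-1)$.

\begin{theorem}[Slepian--Gordon comparison \cite{Go}]\label{th:gordon}
Let $G\in\R^{n\times d'}$, $g\in\R^n$ and $g'\in\R^{d'}$ be independent and standard Gaussian. Let $\mathcal U\subset\R^n$ be compact, $\psi$ continuous and $\Pi$ a fixed matrix. Then
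\[
\mathbb P\big(\exists u\in\mathcal U:\|G^t\Pi u\|\ge\psi(u)\big)\le2\,\mathbb P\big(\exists u\in\mathcal U:\|g'\|\,\|\Pi u\|+g^t\Pi u\ge\psi(u)\big).
\]
\end{theorem}
Taking $\psi=\sqrt{\psi_0\vee0}$ gives the same bound with both left members squared and compared with $\psi_0$. This is the form used above.

The next statement combines the spectral inclusion of Bandeira, Boedihardjo and van Handel \cite{BBH} with Lehner's formula \cite{Le}.

\begin{theorem}\label{th:free}
Let $S=S_0+\sum_{l\ge1}g_lS_l$, with deterministic symmetric $N\times N$ matrices $S_l$ and independent standard normal $g_l$. Let $\sigma_S^2=\|\sum_{l\ge1}S_l^2\|$, and let $v_S^2$ be the norm of the covariance matrix of the entries of $S$. With probability at least $1-e^{-s^2}$,
\[
\lambda_{\max}(S)\le\inf_{Z\succ0}\lambda_{\max}\Big(Z^{-1}+S_0+\sum_{l\ge1}S_lZS_l\Big)+C\big(\sqrt{v_S\sigma_S}\,(\log N)^{3/4}+v_Ss\big),
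\]
where $C$ is universal.
\end{theorem}

\section{Correlation rounding}
\begin{theorem}[\cite{BRS,RT}]\label{th:round}
Each point of $\M^{(k)}$ is an average of matrices $X=\widetilde\E\,yy^t\in\M^{(2)}$, obtained by conditioning on at most $k-2$ labels, such that the average of $n^{-2}\|X-(\widetilde\E y)(\widetilde\E y)^t\|_F^2$ is at most $C_K(1/k+1/n)$.
\end{theorem}

\end{document}
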